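\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\begin{center}
\Large\bf The Price of Saving Distance Evaluations\\ in Robust Aggregation
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The practical version of the GROS strategy selects one of $K$ i.i.d.\ estimators in a metric space after computing all their pairwise distances. We determine what is lost when fewer distances are computed. We consider randomized rules that see the estimators only through at most $Q$ pairwise distances and return one of them. Let $\sigma^2$ be the mean squared error of one estimator. For large $K$, $Q\ge K$ and $C\ge6$, we prove that the minimax probability, over all metric spaces, of an error larger than $C\sigma$ is
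\[
\Big(1+C^2\min\Big\{1,\frac{Q}{K\log^2K}\Big\}\Big)^{-\Theta(K)}.
\]
In particular, of the order of $K\log^2K$ distances are necessary and sufficient to keep the guarantee of GROS. With a linear number of distances, the error bound at the same confidence level grows by a factor of order $\log K$.
\end{abstract}

\section{Introduction}

A standard way to make an estimator reliable is to compute it on $K$ disjoint groups of observations and to combine the results. For the mean of a real random variable this leads to the median of means, see \cite{DLLO}. Versions based on the geometric median are available in Banach spaces (see \cite{Min}) and under curvature bounds (see \cite{KPB}). For an arbitrary metric space, Cholaquidis, Joly and Moreno \cite{CJM} study a strategy called GROS. Its practical version returns the estimator that is the centre of the smallest ball containing a majority of the estimators. If these are i.i.d.\ with mean squared error $\sigma^2$, the selected one is within $6\sigma$ of the target with probability at least $1-e^{-K/8}$. The rule goes back to \cite{NY} and \cite{HS}, and it is shown in \cite{HS} that the geometric factor $3$ behind the constant $6$ is optimal.

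This rule needs nothing but a routine that computes distances, and it calls the routine $\binom K2$ times. In the applications of \cite{CJM}, a call means computing a Hausdorff distance or solving a matching problem. We ask how many calls are needed.

For deterministic rules and worst-case inputs, the question was studied by Narayanan \cite{Nar}. For each fixed integer $h$, $O(K^{1+1/h})$ distances give a factor of order $h$, and every constant factor requires $K^{1+\Omega(1)}$ distances. The lower bound uses Chang's adversary for the metric $1$-median \cite{Ch1}; see \cite{Ch2} for the $1$-median with a linear budget. These lower bounds do not apply to randomized rules, which succeed with constant probability by returning a random estimator. Our question is what randomization can achieve when the failure probability must stay exponentially small in $K$.

We obtain the whole trade-off between the number of distances, the accuracy and the confidence, up to absolute constants in the exponent (Theorem \ref{main}). For rules that use only pairwise distances, have a fixed budget and must work in every metric space, it has the following consequences:
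\begin{itemize}
\item The guarantee of GROS holds, with the same constants, using $O(K\log^2K)$ distances;
\item This order is necessary, even if $6$ and $1/8$ are replaced by any other positive constants;
\item With $K\le Q\le K\log^2K$ distances, the best error bound at confidence $1-e^{-K/8}$ is of order $\sigma\sqrt{K/Q}\,\log K$.
\end{itemize}

The squared logarithm is known from a different problem, that of finding a good arm in an infinite-armed bandit with a fixed budget. Grossman and Moshkovitz \cite{GM} proposed an algorithm with moving thresholds, and Gong and Sellke \cite{GS} gave a complete analysis and a matching lower bound. Our upper bound adapts that algorithm. Our lower bound, which is the main contribution, borrows from \cite{GS} the idea of making a candidate deteriorate slowly while it is examined. However, distances cannot be prescribed independently, as rewards can. A very poor estimator can look good only if the estimators it was compared with are poor as well, and this constraint propagates through all the computed distances. We have to control this propagation, and to show that an i.i.d.\ sample produces the resulting configuration with sufficiently large probability.

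Section \ref{sec:def} describes the model and states the main theorem. Section \ref{sec:up} constructs the rules and Section \ref{sec:low} proves the lower bound. Section \ref{sec:app} gives two applications, and Section \ref{sec:end} discusses the scope of the results.

\section{Robust aggregation with a limited number of distances}\label{sec:def}

Let $(\mathcal M,d)$ be a separable metric space, let $\mu\in\mathcal M$, and let $\mu_1,\dots,\mu_K$ be i.i.d.\ estimators of $\mu$. We write $[K]=\{1,\dots,K\}$ and $\sigma^2=\E d^2(\mu_1,\mu)$. Logarithms are natural unless a base is shown, and $c$ denotes a positive absolute constant that may change from line to line.

\begin{definition}
A rule with budget $Q$ chooses at most $Q$ pairs $\{i,j\}\subset[K]$, one after another, and is told $d(\mu_i,\mu_j)$ after each choice. It then returns an index. Its decisions may depend on the previous answers and on a random seed independent of the estimators. We denote by $\widehat\mu$ the estimator with the returned index, and we put
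\[
\delta(K,Q,C)=\inf\sup\ \Prob\big(d(\widehat\mu,\mu)>C\big).
\]
The infimum is over the rules with budget $Q$. The supremum is over all $\mathcal M$, all $\mu$ and all laws of $\mu_1$ with $\sigma\le1$.
\end{definition}

\begin{thm}\label{main}
There are absolute constants $c_1,c_2,K_0>0$ such that, for all $K\ge K_0$, $Q\ge K$ and $C\ge6$,
\[
(1+\beta C^2)^{-c_2K}\le\delta(K,Q,C)\le(1+\beta C^2)^{-c_1K},
\qquad
\beta=\min\Big\{1,\frac Q{K\log^2K}\Big\}.
\]
The lower bound holds already for finite metric spaces.
\end{thm}

Comparing both bounds with $e^{-K/8}$ gives the following corollary. The same holds with any positive constant in place of $1/8$.

\begin{cor}\label{radius}
For $Q\ge K\ge K_0$, the infimum of the $C\ge6$ such that $\delta(K,Q,C)\le e^{-K/8}$ is within absolute constant factors of
\[
\max\big\{1,\sqrt{K/Q}\,\log K\big\}.
\]
\end{cor}

\begin{remark}
The normalization $\sigma\le1$ means that the lower bound applies to rules that know the scale. The rules we construct are invariant under rescaling of $d$, so they give the error bound $C\sigma$ without knowing $\sigma$. Little is lost by assuming $Q\ge K$, since a rule involves at most $2Q+1$ estimators.
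\end{remark}

\section{Computational aspects}\label{sec:up}

\subsection{A randomized rule}

Fix $\epsilon\in(0,1/2)$ and $L\ge2$. In this subsection we can draw independent points from a law $\pi$ on $\mathcal M$. Later, $\pi$ will be the empirical distribution of the estimators. We denote a generic draw by $Y$ and assume that, for some unknown $t\ge0$,
\begin{equation}\label{major}
\Prob\big(d(Y,\mu)\le t\big)\ge\tfrac12+\epsilon .
\end{equation}
Points within $t$ of $\mu$ are called good. Constants $c_\epsilon$ depend only on $\epsilon$. The $u$-quantile of a distribution is the smallest number at which its distribution function is at least $u$.

The first lemma finds a scale. As in the quantile estimation step of \cite{GS}, it uses many experiments of bounded size.

\begin{lem}\label{scale}
With $c_\epsilon L$ distances one can compute $\widehat r$ such that, with probability at least $1-e^{-L}/2$, we have $\widehat r\le2t$ and $\pi(A)\ge1/10$, where
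\[
A=\big\{x:\Prob(d(x,Y)\le\widehat r\,)\ge\tfrac12+\tfrac\epsilon2\big\}.
\]
\end{lem}

\begin{proof}
Let $r(x)$ be the $(\frac12+\frac\epsilon2)$-quantile of $d(x,Y)$, and let $r_*$ be the $\frac1{10}$-quantile of $r(Y)$. It suffices to obtain $r_*\le\widehat r\le2t$.

Choose $m$ with $e^{-m\epsilon^2/8}\le1/20$. Draw $X,Y_1,\dots,Y_m$, and let $R$ be the empirical $(\frac12+\frac{3\epsilon}4)$-quantile of the $d(X,Y_i)$. Given $X$, Hoeffding's inequality shows that $R<r(X)$ has probability at most $1/20$. If $X$ is good, the same is true of $R>2t$. Hence $\Prob(R<r_*)\le0.15$ and $\Prob(R\le2t)\ge0.45$. Let $\widehat r$ be the empirical $0.3$-quantile of $n=\lceil25(L+2)\rceil$ independent copies of $R$. By Hoeffding's inequality again, $\widehat r\notin[r_*,2t]$ has probability at most $2e^{-2n(0.15)^2}\le e^{-L}/2$.
\end{proof}

The next lemma is a form of the search procedure of \cite{GM,GS}. Put $J=\lceil\log_2L\rceil$.

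\begin{lem}\label{search}
Let $0<\gamma\le1$, and let $g_0,\dots,g_J$ be known functions, each with values in an interval of length one. Put $A_i=\{x:\E g_i(d(x,Y))\le0\}$. Assume that $\pi(A_0)\ge1/10$ and that
\begin{equation}\label{gap}
\E g_i(d(x,Y))\le-\gamma\qquad\text{for all }x\in A_{i-1},\ 1\le i\le J.
\end{equation}
Then a procedure that never uses more than $cL/\gamma^2$ distances returns a point of $A_J$ with probability at least $1-e^{-L}/2$.
\end{lem}

\begin{proof}
A trial draws a candidate $x$ and submits it to tests $1,\dots,J$, stopping at the first failure. Test $i$ is passed if the average of $g_i(d(x,Y))$ over $\lceil8\cdot2^i/\gamma^2\rceil$ new draws is at most $-\gamma/2$. We repeat trials until a candidate passes all the tests.

By Hoeffding's inequality, a point of $A_{i-1}$ fails test $i$ with probability at most $e^{-4\cdot2^i}$. The same bound holds for the probability that a point outside $A_i$ passes it. The sets $A_i$ increase by \eqref{gap}, so a trial succeeds with probability at least $0.09$. The accepted candidate is therefore outside $A_J$ with probability at most $e^{-4L}/0.09\le e^{-L}/4$.

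For $i\ge2$, a trial ends by failing test $i$ with probability at most $e^{-2\cdot2^i}$. Indeed, either $x\in A_{i-1}$ and it fails test $i$, or $x\notin A_{i-1}$ and it has passed test $i-1$. Give weight $W=2^i$ to a trial that fails test $i$. Then
\[
\E\big[e^{W/100}\,\I_{\{\text{the trial fails}\}}\big]\le0.91e^{0.02}+\sum_{i\ge2}e^{-1.99\cdot2^i}\le0.93 .
\]
The total weight $T$ of the trials before the first success thus satisfies $\E e^{T/100}\le\sum_{k\ge0}0.93^k\le15$. Hence $\Prob(T>100(L+5))\le e^{-L}/4$. The procedure uses at most $18(T+2^J)/\gamma^2$ distances. We interrupt it, and return the current candidate, if it is about to exceed $18(100(L+5)+2^J)/\gamma^2$.
\end{proof}

To obtain the factor $3$ we move the required proportion of neighbours from one test to the next. To profit from a larger factor we move the radius instead.

\begin{lem}\label{rand}
For every $B\ge3$ there is a procedure, not depending on $t$, that uses at most $c_\epsilon L(1+(\log L)/B)^2$ distances and, under \eqref{major}, returns a point within $Bt$ of $\mu$ with probability at least $1-e^{-L}$.
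\end{lem}

\begin{proof}
Compute $\widehat r$ and suppose that the conclusion of Lemma \ref{scale} holds. We give functions satisfying \eqref{gap} with $1/\gamma\le c_\epsilon(1+J/B)$, such that $A\subset A_0$ and all points of $A_J$ are within $Bt$ of $\mu$. Lemma \ref{search} then concludes the proof.

If $B<6+32/\epsilon$, take
\[
g_i(u)=\I_{\{u>\widehat r\}}-\tfrac12+\tfrac\epsilon2(1-i/J),\qquad\gamma=\epsilon/(2J).
\]
Then $A_0=A$ and \eqref{gap} holds. For $x\in A_J$, the ball of radius $\widehat r$ around $x$ has mass at least $1/2$. It contains a good point, so $d(x,\mu)\le3t$.

Let now $B\ge6+32/\epsilon$. If $\widehat r=0$, then $A$ consists of one atom of mass at least $\frac12+\frac\epsilon2$, which must be good. We take $g_i(u)=\I_{\{u>0\}}-\frac12$ and $\gamma=\epsilon/2$, so that every $A_i$ equals $A$. If $\widehat r>0$, put $\theta=\min\{1,B/(4J)\}$, $\gamma=\epsilon\theta/16$ and
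\[
\phi(u)=\min\{1,\epsilon(u-1)_+/8\},\qquad g_i(u)=\phi(u/\widehat r-i\theta)-\tfrac12 .
\]
Since $\phi$ vanishes up to $1$, we have $A\subset A_0$.

To check \eqref{gap}, fix $x$ and write $U=d(x,Y)/\widehat r$ and $G(u)=\E\phi(U-u)$. The function $G$ is Lipschitz and nonincreasing. Since $A\ne\emptyset$, the triangle inequality gives an interval $I$ of length $2$ with $\Prob(U\in I)\ge\frac12+\frac\epsilon2$. If $I-u$ is not contained in $(1,1+8/\epsilon)$, then either $\phi\le\epsilon/4$ on $I-u$, or $\phi\ge1-\epsilon/4$ on $I-u$. As $(\frac12+\frac\epsilon2)(1-\frac\epsilon4)>\frac12+\frac\epsilon4$, both cases give $|G(u)-\frac12|>\frac\epsilon4$. Consequently $G'\le-\epsilon/16$ almost everywhere on $\{|G-\frac12|\le\frac\epsilon4\}$. Thus $G(u)\le\frac12$ implies $G(u+\theta)\le\frac12-\gamma$, which gives \eqref{gap}.

Finally, if $x\in A_J$, then $\phi(U-J\theta)<1$ with probability at least $1/2$. Some good point is then within $(J\theta+1+8/\epsilon)\widehat r$ of $x$, and so $d(x,\mu)\le(2J\theta+3+16/\epsilon)t\le Bt$.
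\end{proof}

Apply Lemma \ref{rand} to the empirical distribution of $\mu_1,\dots,\mu_K$, with $\epsilon=0.01$ and $t=2\sigma$. Each estimator is good with probability at least $3/4$. By Chernoff's bound, \eqref{major} fails with probability at most
\begin{equation}\label{chern}
\exp\big(-K(0.49\log1.96+0.51\log0.68)\big)\le e^{-0.133K}.
\end{equation}
Take $B=3$ and $L=K+5$. Since $e^{-0.133K}+e^{-K-5}\le e^{-K/8}$, we recover the guarantee of \cite[Section 3]{CJM}.

\begin{thm}
For every $K\ge2$ there is a rule with budget $cK\log^2K$, not depending on $\sigma$, such that $\Prob(d(\widehat\mu,\mu)>6\sigma)\le e^{-K/8}$.
\end{thm}

\subsection{A deterministic rule}

For very large $C$ we use expanders, as is done for the $1$-median in \cite{Ch2}, together with a standard pruning argument (compare \cite{Upf}). There are constants $D\ge1$ and $\alpha\in(0,1)$ such that, for every $n$, some graph on $n$ vertices has degrees at most $D$, and every set $S$ of at most $n/2$ of its vertices has at least $\alpha|S|$ neighbours outside $S$; see \cite{HLW}.

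\begin{lem}\label{det}
There are absolute constants $b,c>0$ and, for large $K$, a deterministic rule with budget $K$ with the following property. For every $t$, if at most $bK$ estimators are farther than $t$ from $\mu$, then $d(\widehat\mu,\mu)\le ct\log K$.
\end{lem}

\begin{proof}
Put such a graph on the first $n=\lfloor K/D\rfloor$ estimators and evaluate the distances along its edges. In the resulting path metric, return the centre of a smallest ball with more than $n/4$ vertices. Choose $b$ so that $bK\le\alpha n/8$.

Among the sets $U$ of at most $n/2$ good vertices that have at most $\alpha|U|/2$ good neighbours outside $U$, take a largest one. Expansion gives $\alpha|U|/2\le\alpha n/8$, so $|U|\le n/4$. The set $W$ of the remaining good vertices is nonempty. A nonempty $S\subset W$ with $|S|\le n/4$ has more than $\alpha|S|/2$ neighbours in $W\setminus S$, since otherwise it could be added to $U$. Hence any vertex of $W$ reaches more than $n/4$ vertices in $c\log K$ steps inside $W$, each of length at most $2t$. The selected ball therefore has radius at most $2ct\log K$, and it contains a good vertex.
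\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Put $s=C\sqrt\beta$, and note that $K\le K\beta\log^2K\le Q$. We use Lemma \ref{rand} with $\epsilon=0.01$. Let $s_0$ be a large absolute constant.

Suppose $s\le s_0$. Take $t=2$, $B=C/2$ and $L=c_0Ks^2$, with $c_0\le1/(8s_0^2)$ a small constant. For large $K$ we have $2\le L\le K/8$. The number of distances is at most
\[
cc_0(Ks^2+K\beta\log^2K)\le cc_0(s_0^2+1)Q\le Q .
\]
By \eqref{chern}, the failure probability is at most $2e^{-L}\le e^{-c_0Ks^2/2}$.

Suppose $s>s_0$ and $Q\le Ks$. Then $C\ge\sqrt s\,\log K$. Lemma \ref{det} with $t=s^{1/4}$ gives an error at most $C$, except with probability $2^Ks^{-bK/2}\le s^{-bK/4}$.

Suppose $s>s_0$ and $Q>Ks$. Take $t=\sqrt s$, $B=C/\sqrt s\ge\sqrt s$ and $L=K\log s$. The number of distances is at most
\[
cL\Big(1+\frac\beta s\log^2L\Big)\le cQ\,\frac{(\log s)(1+\log\log s)^2}s\le Q .
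\]
The failure probability is at most $2^Ks^{-0.49K}+s^{-K}\le s^{-K/4}$.

In each case the failure probability is at most $(1+s^2)^{-c_1K}$.
\end{proof}

\section{The lower bound}\label{sec:low}

Throughout this section we fix a rule with budget $Q\ge K$ and integers
\begin{equation}\label{param}
\lambda\ge\lambda_0,\qquad H\ge1,\qquad\lambda^32^H\le Q,
\end{equation}
where $\lambda_0$ is a large absolute constant. We may assume that the rule asks only about pairs of distinct indices and never repeats a pair.

We shall construct a law with $\sigma\le3\lambda$ under which the rule errs by more than $H$ with probability at least $e^{-cQ/\lambda^2}$. First the rule plays against an adversary. Next, we represent the outcome of the game by points that have a short description. Lastly, we bound from below the probability that an i.i.d.\ sample reproduces the game.

We use the sequence $a(r)=2^r(1+r/6)^{-3}$, $r=0,1,\dots$ It satisfies $a(0)=1$ and
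\begin{equation}\label{seq}
\frac54\le\frac{a(r+1)}{a(r)}\le2,\qquad
\sum_{v=0}^r\big(1+\min\{v,r-v\}\big)a(v)a(r-v)\le\kappa a(r)
\end{equation}
for an absolute constant $\kappa$. For the last inequality, observe that $a(v)a(r-v)\le8(1+v/6)^{-3}a(r)$ when $v\le r/2$. This inequality is the reason for the polynomial factor in $a$.

\subsection{An adversary}

The adversary keeps a graph on $[K]$ with integer edge lengths, and a family of functions on $[K]$ called \emph{bumps}. Initially there are no edges and no bumps. Let $\rho$ be the path distance of the graph, infinite between components. Let $q$ be a distribution on $\{0,\dots,\lambda\}$, to be specified in \eqref{noise}. When the rule asks about $e=\{x,y\}$, the adversary acts as follows.
\begin{enumerate}
\item It computes $D_e=\max_f|f(x)-f(y)|$ over the existing bumps, with $D_e=0$ if there are none.
\item It answers $D_e+3\lambda+\zeta_e$, where $\zeta_e$ is a new independent draw from $q$.
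\item It adds the edge $e$, with length $D_e+\lambda$.
\item For each $z\in e$ and each $j\ge1$ such that the degree of $z$ is at least $\lambda^3a(j)$ for the first time, it creates the bump of centre $z$ and height $j$,
\begin{equation}\label{bump}
f_{z,j}=\big(j-\rho(z,\cdot)\big)_+ .
\end{equation}
\end{enumerate}
When the rule returns an index $z$, the adversary creates $f_{z,H}$, unless it already exists.

A bump is $1$-Lipschitz for $\rho$ when it is created, and it remains so by steps 1 and 3. Hence $f_{z,j}\ge(j-\rho(z,\cdot))_+$ at all later times. The reverse inequality holds because $\rho$ only decreases. So \eqref{bump} is valid for the final graph, to which $\rho$ refers from now on.

By \eqref{seq}, the sum of $a(j)$ over the bumps created at $z$ in step 4 is at most $5\deg(z)/\lambda^3$. Together with \eqref{param}, this gives
\begin{equation}\label{total}
\sum_{(z,j)}a(j)\le11Q/\lambda^3,
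\end{equation}
where the sum runs over all bumps. Put $h(x)=\max_ff(x)$ over all bumps. The next lemma shows that few edges are much shorter than the final heights of their endpoints.

\begin{lem}\label{growth}
In every outcome of the game:
\begin{enumerate}
\item[(i)] Every closed $\rho$-ball of integer radius $r$ has at most $a(r)$ vertices.
\item[(ii)] For each integer $k\ge1$, at most $cQ(4/5)^k$ edges $e=\{x,y\}$ satisfy $\max\{h(x),h(y)\}\ge D_e+k$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $x$ and $r\ge0$. At most $\lceil\lambda^3a(r+1)\rceil\le3\lambda^3a(r)$ edges at $x$ are added before $f_{x,r+1}$ exists. Any later edge $e=\{x,y\}$ has $D_e\ge\min\{r+1,\rho(x,y)\}$. Therefore:
\begin{quote}
$(*)$ With at most $3\lambda^3a(r)$ exceptions, the edges $e=\{x,y\}$ at $x$ with $D_e\le r$ satisfy $\rho(x,y)\le D_e$.
\end{quote}
An edge with $\rho(x,y)\le D_e$ lies on no shortest path, as its length is $D_e+\lambda$.

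We prove (i) by induction. For $r<\lambda$ the ball has one vertex. For $r\ge\lambda$, classify the shortest paths from the centre by their first edge $e$ and by $v=D_e$. By $(*)$ and \eqref{seq}, the size of the ball is at most
\[
1+\sum_{v=0}^{r-\lambda}3\lambda^3a(v)a(r-\lambda-v)
\le(1+3\kappa\lambda^3)a(r-\lambda)
\le(1+3\kappa\lambda^3)(4/5)^\lambda a(r).
\]
This is at most $a(r)$ if $\lambda_0$ is large.

By $(*)$ and (i), each vertex has at most $4\lambda^3a(r)$ edges with $D_e\le r$. An edge counted in (ii) has an endpoint $x$ such that $\rho(z,x)+D_e\le j-k$ for some bump $f_{z,j}$. Summing over $v=\rho(z,x)$, the number of these edges is at most
\[
\sum_{(z,j):\,j\ge k}\ \sum_{v=0}^{j-k}a(v)\,4\lambda^3a(j-k-v)
\le4\kappa\lambda^3(4/5)^k\sum_{(z,j)}a(j).
\]
Now use \eqref{total}.
\end{proof}

\subsection{A short description of the outcome}

We could represent an index $x$ by the vector $(f(x))_f$, with the supremum norm. However, naming each bump that is positive at $x$ costs about $\log K$ bits, which is too much when $\lambda$ is bounded. We shorten the description in two ways. Distant bumps will share a name. Moreover, a vertex in the lower half of a bump will only record a set that contains this name, as in a Bloom filter \cite{Blo}.

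The set of \emph{names} is $\Omega=\{(j,l):j\ge1,\ 1\le l\le2^{3j+\lambda}\}$. The \emph{dictionary} consists of independent random sets $R_{v,i}\subset\Omega$, $v,i\ge1$. The set $R_{v,i}$ contains each name independently with probability $\eta_v=8^{-v}\lambda^{-2}$. The dictionary is independent of the game.

An \emph{item} is either a pair $(\omega,m)$ or a triple $(v,i,m)$, where $\omega\in\Omega$ and $v,i,m$ are positive integers. It stands for the function $m\I_{\{\omega\}}$ or $m\I_{R_{v,i}}$ on $\Omega$, respectively. A \emph{word} $w$ is a finite sequence of items, and $V_w$ is the pointwise maximum of their functions. The empty word gives $V_w=0$.

Define a law $\nu$ on words as follows. The length is $n\ge0$ with probability $(1-\lambda^{-2})\lambda^{-2n}$. The items are independent, with probabilities
\[
\tfrac12\,2^{-j}\,2^{-(3j+\lambda)}\,2^{-m}\ \text{ for }((j,l),m),
\qquad
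\frac{2^{-v}\,2^{-m}}{2i(i+1)}\ \text{ for }(v,i,m).
\]
Since $\|V_w\|_\infty^2$ is at most the sum of $m^2$ over the items, for every dictionary
\begin{equation}\label{moment}
\sum_w\nu(w)\|V_w\|_\infty^2\le\frac6{\lambda^2-1}\le1 .
\end{equation}

\begin{lem}\label{code}
Fix an outcome of the game. For almost every dictionary there are words $w_1,\dots,w_K$ such that, writing $V_x=V_{w_x}$,
\begin{enumerate}
\item[(i)] $\|V_x\|_\infty=h(x)$ for all $x$;
\item[(ii)] $D_e\le\|V_x-V_y\|_\infty\le D_e+\lambda$ for every edge $e=\{x,y\}$;
\item[(iii)] $\E\sum_x\log(1/\nu(w_x))\le cQ/\lambda^2$, the expectation being over the dictionary.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Names.} Give each bump of height $j$ a name $(j,l)$, in such a way that bumps whose centres are within $\rho$-distance $3j+\lambda$ get different names. This can be done greedily, by Lemma \ref{growth}(i) and $a(r)\le2^r$. Let $F_\omega$ be the maximum of the bumps named $\omega$, or $0$ if there are none. It is $1$-Lipschitz for $\rho$.

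For each edge $e$ with $D_e>0$, choose a bump $f=f_{z,j}$ and an ordering $x_e,y_e$ of the endpoints with $f(x_e)-f(y_e)=D_e$. Let $\omega_e$ be the name of $f$. Since $\rho(z,x_e)<j$ and $D_e\le j$, we have $\rho(z,y_e)\le2j+\lambda$. So every other bump with this name vanishes at $y_e$, and
\begin{equation}\label{witness}
F_{\omega_e}(x_e)-F_{\omega_e}(y_e)\ge D_e .
\end{equation}

\emph{Words.} For $u\in[K]$ and $v\ge1$, put
\begin{align*}
P_{u,v}&=\{\omega=(j,l):F_\omega(u)=v\le j/2\},\\
N_{u,v}&=\{\omega_e:D_e>0,\ \rho(u,y_e)<v\}\setminus P_{u,v}.
\end{align*}
Call $(u,v)$ active if $P_{u,v}\ne\emptyset$. In that case let $i(u,v)$ be the first $i$ such that $R_{v,i}$ contains $P_{u,v}$ and is disjoint from $N_{u,v}$, and write $S_{u,v}=R_{v,i(u,v)}$. This index has a geometric distribution, so Jensen's inequality gives
\begin{equation}\label{index}
\E\log i(u,v)\le|P_{u,v}|\log(1/\eta_v)+2\eta_v|N_{u,v}| .
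\end{equation}
The word $w_x$ lists, in a fixed order,
\begin{itemize}
\item the pair $(\omega,F_\omega(x))$, for each $\omega=(j,l)$ with $F_\omega(x)>j/2$;
\item the triple $(v,i(u,v),v-\rho(u,x))$, for each active $(u,v)$ with $\rho(u,x)<v$.
\end{itemize}
If $0<F_\omega(x)=v\le j/2$, then $\omega\in S_{x,v}$. It follows that
\begin{equation}\label{formula}
V_x(\omega)=\max\Big\{F_\omega(x),\ \max_{(u,v)\text{ active}:\ \omega\in S_{u,v}}\big(v-\rho(u,x)\big)_+\Big\}.
\end{equation}

\emph{Proof of (i) and (ii).} For $\omega'\in P_{u,v}$, the Lipschitz property gives
\begin{equation}\label{dom}
\big(v-\rho(u,x)\big)_+\le F_{\omega'}(x)\le h(x)\qquad\text{for all }x.
\end{equation}
With \eqref{formula}, this proves (i). By \eqref{formula}, the map $x\mapsto V_x(\omega)$ is $1$-Lipschitz for $\rho$, which is the upper bound in (ii).

For the lower bound let $D_e>0$. If $\omega_e\in S_{u,v}$ and $\rho(u,y_e)<v$, then $\omega_e\in P_{u,v}$, because $S_{u,v}$ avoids $N_{u,v}$. By \eqref{formula} and \eqref{dom}, we get $V_{y_e}(\omega_e)=F_{\omega_e}(y_e)$. As $V_{x_e}(\omega_e)\ge F_{\omega_e}(x_e)$, the bound follows from \eqref{witness}.

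\emph{Proof of (iii).} The quantity $\log(1/\nu(w_x))$ is at most $2\lambda^{-2}$, plus $c\lambda j$ for each pair, plus $c\lambda v+2\log i$ for each triple. The first terms add up to at most $2Q/\lambda^2$, since $K\le Q$.

By Lemma \ref{growth}(i), a bump of height $j$ produces at most $a(\lfloor j/2\rfloor)\le(4/5)^{j/2}a(j)$ pairs. So the pairs contribute at most $c\lambda\sum_{(z,j)}a(j)$.

An active $(u,v)$ produces at most $a(v)$ triples. By \eqref{index}, the expected contribution of the triples is at most
\[
c\sum_{v\ge1}a(v)\sum_u\big(\lambda v|P_{u,v}|+\eta_v|N_{u,v}|\big).
\]
Lemma \ref{growth}(i) gives $\sum_u|P_{u,v}|\le\sum_{(z,j):\,j\ge2v}a(j-v)$ and $\sum_u|N_{u,v}|\le Qa(v)$. By \eqref{seq}, the last display is therefore at most
\[
c\lambda\sum_{(z,j)}\sum_{v\le j/2}v\,a(v)a(j-v)+\frac{cQ}{\lambda^2}\sum_{v\ge1}4^v8^{-v}
\le c\lambda\sum_{(z,j)}a(j)+\frac{cQ}{\lambda^2}.
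\]
Inequality \eqref{total} concludes the proof.
\end{proof}

\subsection{From the adversary to independent estimators}

The differences $\|V_x-V_y\|_\infty-D_e$ will be hidden in the noise. For $-\lambda\le i\le\lambda$, put $\psi_i=1+(\min\{i,\lambda-i\})_+$, and define the distributions
\begin{equation}\label{noise}
q(i)=\frac{\psi_i^2}Z\quad(0\le i\le\lambda),\qquad
p(i)=\frac{\psi_i^2}{Z+\lambda}\quad(-\lambda\le i\le\lambda),
\end{equation}
where $Z=\sum_{i=0}^\lambda\psi_i^2\ge\lambda^3/12$.

\begin{lem}\label{chi}
For $k\in\{0,\dots,\lambda\}$, the number $\chi(k)=\sum_{i=0}^\lambda q(i)^2/p(i-k)$ satisfies $\log\chi(k)\le c(1+k)^4/\lambda^2$.
\end{lem}

\begin{proof}
Since $|\psi_i-\psi_{i-k}|\le k$ and $\psi_{i-k}\ge1$,
\[
\frac{\psi_i^4}{\psi_{i-k}^2}
=2\psi_i^2-\psi_{i-k}^2+\frac{(\psi_i^2-\psi_{i-k}^2)^2}{\psi_{i-k}^2}
\le2\psi_i^2-\psi_{i-k}^2+k^2(k+2)^2 .
\]
Also $\sum_{i=0}^\lambda\psi_{i-k}^2\ge Z-k^3$, because $\psi_i\le k$ for $i>\lambda-k$. Hence
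\[
\chi(k)\le\Big(1+\frac\lambda Z\Big)\Big(1+\frac{k^3+(\lambda+1)k^2(k+2)^2}Z\Big).\qedhere
\]
\end{proof}

\begin{thm}\label{core}
Assume $Q\ge K$ and \eqref{param}. For every rule with budget $Q$ there are a finite metric space, a point $\mu$ and a law of $\mu_1$ with $\sigma\le3\lambda$ such that
\[
\Prob\big(d(\widehat\mu,\mu)>H\big)\ge e^{-cQ/\lambda^2}.
\]
\end{thm}

\begin{proof}
\emph{The space.} Draw a dictionary. Independently, draw a symmetric table $(\xi_{\ell\ell'})$ indexed by labels in $[K^2]$, with zero diagonal and independent entries of law $p$ above the diagonal. The space consists of a point $\mu$ and all pairs $(w,\ell)$ of a word and a label. The distances between distinct points are
\begin{align*}
d\big((w,\ell),(w',\ell')\big)&=\|V_w-V_{w'}\|_\infty+3\lambda+\xi_{\ell\ell'},\\
d\big((w,\ell),\mu\big)&=\|V_w\|_\infty+2\lambda .
\end{align*}
This is a metric, because it is the sum of a pseudometric and a symmetric function whose values off the diagonal lie in $[2\lambda,4\lambda]$. An estimator consists of a word of law $\nu$ and an independent uniform label. By \eqref{moment}, $\sigma\le2\lambda+1\le3\lambda$. The $K$ labels are distinct with probability at least $1/2$. We condition on distinct labels, so that different pairs of estimators use independent entries of the table.

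\emph{Change of measure.} Fix the dictionary and the seed of the rule. Let $\E_0$ denote expectation in the game against the adversary. A sequence of answers $\tau$ determines the outcome of the game, including the $\zeta_e$, and has probability $\prod_eq(\zeta_e)$ there.

For any fixed list of words $\mathbf w=(w_1,\dots,w_K)$, put $\nu(\mathbf w)=\prod_x\nu(w_x)$. For $e=\{x,y\}$, let $k_e(\mathbf w)$ be the point of $[0,\lambda]$ nearest to the integer $\|V_{w_x}-V_{w_y}\|_\infty-D_e$. This number is determined before $\zeta_e$ is drawn. Therefore
\[
M(\mathbf w)=\prod_e\frac{q(\zeta_e)}{p(\zeta_e-k_e(\mathbf w))\,\chi(k_e(\mathbf w))}
\]
has $\E_0M(\mathbf w)=1$. Let $\mathbf w^\tau$ be the list given by Lemma \ref{code}, and write $k_e=k_e(\mathbf w^\tau)$. This list depends on the whole game, but we still have
\begin{equation}\label{mix}
\E_0\big[\nu(\mathbf w^\tau)M(\mathbf w^\tau)\big]\le\sum_{\mathbf w}\nu(\mathbf w)\,\E_0M(\mathbf w)=1 .
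\end{equation}
By Lemma \ref{code}(ii), $k_e=\|V_x-V_y\|_\infty-D_e$. As the $V_x$ are nonnegative, Lemma \ref{code}(i) gives $k_e\le\max\{h(x),h(y)\}-D_e$. Lemmas \ref{growth}(ii) and \ref{chi} now yield, for every $\tau$,
\begin{equation}\label{sumchi}
\sum_e\log\chi(k_e)\le\frac{cQ}{\lambda^2}\sum_{k\ge0}(1+k)^4(4/5)^k\le\frac{cQ}{\lambda^2}.
\end{equation}

Return to the i.i.d.\ model. Let $E_\tau$ be the event that the words of the estimators are $\mathbf w^\tau$ and the rule receives the answers $\tau$. Given these words, the answer on $e$ agrees with $\tau$ exactly when the corresponding entry of the table is $\zeta_e-k_e$. Averaging over the table,
\[
\Prob(E_\tau)=\nu(\mathbf w^\tau)\prod_ep(\zeta_e-k_e).
\]
The events $E_\tau$ are disjoint. On each of them the returned index $z$ has $\|V_z\|_\infty=h(z)\ge H$, so $d(\widehat\mu,\mu)>H$. Their total probability is
\[
\sum_\tau\Prob(E_\tau)=\E_0\left[\frac{\nu(\mathbf w^\tau)^2}{\nu(\mathbf w^\tau)M(\mathbf w^\tau)\,\prod_e\chi(k_e)}\right].
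\]
Average also over the dictionary and the seed. The logarithm of the fraction has expectation at least $-cQ/\lambda^2$. This follows from Lemma \ref{code}(iii), from \eqref{sumchi}, and from $\E_0\log(\nu(\mathbf w^\tau)M(\mathbf w^\tau))\le0$, which is a consequence of \eqref{mix}. By Jensen's inequality, the averaged failure probability, without the conditioning on the labels, is at least $\delta_0=\frac12e^{-cQ/\lambda^2}$.

Fix a dictionary and a table for which the failure probability is at least $\delta_0$. The space is countable. Keep $\mu$ and a finite set of mass at least $1-\delta_0/(2K)$, and move the remaining mass to $\mu$. This does not increase $\sigma$, and it leaves a failure probability of at least $\delta_0/2$. Since $Q\ge\lambda^2$, the numerical factor can be absorbed into the exponent.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
If $\beta=1$, take a law with mass $1/(4C^2)$ at distance $2C$ from $\mu$ and the rest at $\mu$. With probability $(4C^2)^{-K}$ all the estimators are at distance $2C$, which suffices.

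Otherwise $K\le Q<K\log^2K$. Put $s=C\sqrt\beta\ge C/\log K$ and $H=\lfloor\log K\rfloor$. Both choices of $\lambda$ below satisfy $\lambda_0\le\lambda\le2\lambda_0\log K$, so \eqref{param} holds for large $K$. We apply Theorem \ref{core} to the rule that multiplies each answer by $C/H$ and passes it to the given rule. After rescaling the metric, we obtain a law $\pi$ with $\sigma\le3\lambda C/H$ under which the given rule errs by more than $C$ with probability at least $e^{-cQ/\lambda^2}$.

If $s\le1/(12\lambda_0)$, take $\lambda=\lfloor H/(3C)\rfloor\ge(\log K)/(12C)$. Then $\sigma\le1$ and $Q/\lambda^2\le144Ks^2$.

If $s>1/(12\lambda_0)$, take $\lambda=\lceil\lambda_0\sqrt{Q/K}\,\rceil$. Then $\sigma\le12\lambda_0s$ and $Q/\lambda^2\le K$. Draw each estimator from $\pi$ with probability $\theta=(12\lambda_0s)^{-2}$, and set it equal to $\mu$ otherwise. The new law has $\sigma\le1$, and the failure probability is at least $\theta^Ke^{-cK}$.

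In both cases the failure probability is at least $(1+s^2)^{-c_2K}$.
\end{proof}

\section{Some applications}\label{sec:app}

\subsection{Convex sets and persistence diagrams}

The lower bound holds in the space used for set estimation in \cite{CJM}. Let $\{z_1,\dots,z_n\}$ be a finite metric space, so that $d(x,y)=\max_i|d(x,z_i)-d(y,z_i)|$. Take distinct unit vectors $u_1,\dots,u_n$ in the plane, and map $x$ to the convex hull of the points $(R+d(x,z_i))u_i$. Matching these points shows that the Hausdorff distance between the images of $x$ and $y$ is at most $d(x,y)$. For large $R$, the support function in direction $u_i$ equals $R+d(x,z_i)$, which gives the reverse inequality.

Similarly, map $x$ to the persistence diagram with points $(0,iR+d(x,z_i))$, $i\in[n]$. For large $R$ the optimal matching pairs equal indices, so this map is an isometry for the bottleneck distance. We have obtained the following.

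\begin{cor}
Theorem \ref{main} remains true if $\mathcal M$ is fixed to be the space of nonempty compact convex subsets of the plane with the Hausdorff distance, or the space of finite persistence diagrams with the bottleneck distance. As before, the rules have access only to distances.
\end{cor}

\subsection{Aggregation in one pass}

Suppose that the estimators arrive one at a time, that at most $m$ of them can be held at once, and that a discarded estimator is lost. If a rule sees only distances between estimators that it holds simultaneously, it learns at most $mK$ distances. By Corollary \ref{radius}, any error bound $C\sigma$ that it guarantees in all metric spaces at confidence $1-e^{-K/8}$, with $C\ge6$, has $C\ge c(\log K)/\sqrt m$. In particular, it must hold at least of the order of $\log^2K$ estimators to keep the guarantee of GROS.

\section{Concluding remarks}\label{sec:end}

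At confidence $1-\delta$, GROS uses of the order of $\log(1/\delta)$ groups and $\log^2(1/\delta)$ distances. We have shown that the number of distances can be reduced to the order of $\log(1/\delta)(\log\log(1/\delta))^2$, and no further, and we have found the loss caused by every smaller budget $Q\ge K$. We have not tried to optimize the constants. They are large, so the rules of Section \ref{sec:up} are not meant for the small values of $K$ used in the simulations of \cite{CJM}.

The lower bound concerns a fixed budget, and says nothing about the expected number of distances. It also concerns rules that use no structure other than the distance. In normed spaces, where one can form averages, a constant factor can be obtained in linear time, see \cite{Nar}. Lastly, our rules apply to persistence diagrams with the $1$-Wasserstein distance, but we do not know whether they are optimal in that particular space.

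\end{document}
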